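# Provable Compositional Generalization with Interacting Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

An object-centric model generalizes compositionally if it correctly represents objects that it has never seen together. Wiedemer et al. (2024) guaranteed this for autoencoders when slots do not interact and the training support is convex. Later work allowed quadratic interactions and conjectured that every polynomial degree can be allowed. We prove the guarantee for every degree, and for unknown real-analytic interactions added to nonparametric slot functions. In the analytic case, slots are identified by their roughness, and the generators covered are $C^1$-dense on compact convex latent spaces once there are more pixels than latents. We also replace convexity by a condition that every connected open support satisfies and that is necessary up to an arbitrarily small thickening. On such a support, each slot has to be irreducible at only one point. For $C^\infty$ interactions the guarantee is false.

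## 1 Introduction

A training set contains only a small fraction of the scenes that can be assembled from its objects. A useful representation must therefore remain correct on new combinations of familiar objects. Object-centric learning pursues this goal by giving each object its own block of latent variables, called a *slot*.

Wiedemer et al. (2024, Thm. 3) proved that this can succeed. In their setting, each pixel depends locally on one slot, the slots are irreducible everywhere, and the training latents form a convex set. An autoencoder with a decoder of the same kind then generalizes whenever its reconstruction and consistency losses vanish. They left open how to let slots interact.

Brady et al. (2025) added a polynomial of degree $n$ to the sum of the slot functions. They proved identifiability and decoder generalization for $n\le2$, and conjectured both for all $n$. Matthes et al. (2025) obtained identifiability for all $n$. To our knowledge, generalization for $n\ge3$ has remained unproved, and Brady et al. (2026) describe this polynomial class as the largest for which a guarantee exists.

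Our main result (Thm. 3) strengthens the theorem of Wiedemer et al. in three ways.

- **Interactions.** The interaction may be an unknown polynomial of any degree, or an unknown analytic function of all slots. Once slots are identified, the decoder generalizes without any rank or genericity assumption (Thm. 2).
- **Identifiability.** One criterion covers all these cases for $C^1$ decoders (Thm. 1). It needs a nondegeneracy condition on a dense set, and irreducibility at one point per slot in each connected component of the support. With analytic interactions, it identifies slots whose individual renderings are rough (Prop. 3).
- **Supports.** Convexity is replaced by a condition that allows holes, disconnected slices and some disconnected supports.

Sec. 6 shows that analytic cannot be relaxed to smooth, and that the support condition is essentially necessary.

**Notation.** A vector $z\in\mathbb R^d$ consists of $K\ge2$ slots $z_k\in\mathbb R^{M_k}$, where $M_k\ge1$ and $d=\sum_kM_k$. We write $z_{-k}$ for the remaining slots and $P_k:\mathbb R^d\to\mathbb R^d$ for the coordinate projection onto slot $k$, whose range we identify with $\mathbb R^{M_k}$. Matrix blocks always refer to slots. For $S\subseteq\mathbb R^d$, let $S_k=\{z_k:z\in S\}$. We call $S$ a *product set* if $S=\prod_kS_k$. A *box* is a product of open balls. A map is *additive* if it is a sum of functions of single slots. The $a$-th output coordinate, or pixel, of $F$ is $F^a$. Analytic means real analytic.

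## 2 Problem Setup

We use the model of Wiedemer et al. (2024), allowing unequal slot sizes. A *diffeomorphism on* a set is a map that is $C^1$ near the set, is injective on it, and has injective derivative at each of its points.

The latent space is a product set $\mathcal Z=\prod_k\mathcal Z_k\subseteq\mathbb R^d$. The *generator* $f$ is a diffeomorphism on $\mathcal Z$ with values in $\mathbb R^N$. Training images come from $f(\mathcal Z^S)$ for a subset $\mathcal Z^S\subseteq\mathcal Z$. A subset is *slot-supported* if its projections are the full sets $\mathcal Z_k$. We replace the convexity of $\mathcal Z^S$ as follows.

**Definition 1 (Core).** A nonempty open set $U\subseteq\mathbb R^d$ is *linked* if, whenever it is covered by pairwise disjoint open product sets, one of them contains it. A *core* of $\mathcal Z^S$ is a linked open set $U\subseteq\mathcal Z^S$ such that each $U_k$ is dense in $\mathcal Z_k$.

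Every nonempty connected open set is linked. In particular, if $\mathcal Z^S$ is convex and slot-supported and has nonempty interior, that interior is a core. Linked sets can also be disconnected. An example is the union of $(1,3)^2$ with the L-shaped set $(0,2)^2\setminus[\frac12,2)^2$: every product set containing the second piece meets the first.

An *autoencoder* consists of $C^1$ maps $\hat g:\mathbb R^N\to\mathbb R^d$ and $\hat f:\mathbb R^d\to\mathbb R^N$. Put
$$H=\hat g\circ f,\qquad \mathcal Z'=H_1(\mathcal Z^S)\times\dots\times H_K(\mathcal Z^S).$$
Thus $\mathcal Z'$ consists of all recombinations of slots inferred from training images. The reconstruction and consistency losses are
$$\mathcal L_{\rm rec}=\mathbb E\,\|\hat f(\hat g(x))-x\|^2,\qquad \mathcal L_{\rm cons}=\mathbb E\,\|\hat g(\hat f(z'))-z'\|^2,$$
where the supports of $x$ and $z'$ are the closures of $f(\mathcal Z^S)$ and $\mathcal Z'$. The integrands are continuous, so
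$$\mathcal L_{\rm rec}=0\iff\hat f\circ H=f\text{ on }\mathcal Z^S,\qquad \mathcal L_{\rm cons}=0\iff\hat g\circ\hat f=\mathrm{id}\text{ on }\mathcal Z'.\tag{1}$$

**Definition 2 (Compositional generalization).** The autoencoder *generalizes compositionally* if $\hat f\circ H=f$ on $\mathcal Z$ and there are a permutation $\pi$ and diffeomorphisms $h_j$ on $\mathcal Z_{\pi(j)}$ such that
$$H_j(z)=h_j(z_{\pi(j)}),\qquad j=1,\dots,K,\tag{2}$$
for all $z\in\mathcal Z$.

We say that $H$ is *slot-wise* on an open product set if (2) holds there for some permutation and some local $C^1$ diffeomorphisms $h_j$.

**Challenge 1: Identifiability.** Earlier proofs differentiate until the polynomial interaction disappears. An analytic interaction need never disappear, so a different feature of the data has to reveal the slots.

**Challenge 2: Generalization.** The maps $h_j$ need not be analytic. The decoder's interaction, expressed in the true latents, is therefore not evidently polynomial or analytic, and the identity theorem does not apply directly. On a nonconvex support, the same object might also receive different codes in different contexts.

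## 3 Compositional Generalization in Theory

All proofs are in App. A. We begin with the function classes.

**Definition 3 (Interaction order).** Let $F$ be a $C^1$ map on an open product set $V$. It has *order* $n\in\{1,2,\dots\}$ if it can be written as
$$F(z)=\sum_{k=1}^K\varphi_k(z_k)+A(z)\tag{3}$$
with $A$ a polynomial of degree at most $n$. It has *order* $\omega$ if (3) holds with $A$ analytic on $V$. It has *order* $0$ if it is additive and, at every training latent in $V$, each pixel has nonzero gradient with respect to at most one slot.

For the generator, $V=\operatorname{int}\mathcal Z$ and the training latents are $\mathcal Z^S$. For the decoder, $V=\mathbb R^d$ and the training latents are $H(\mathcal Z^S)$.

The pixel condition in order $0$ is the *compositionality* of Brady et al. (2023). Order $1$ is additivity. Every order implies order $\omega$.

To address Challenge 1, we magnify the data manifold. A *profile* of $F$ at $z$ is a locally uniform limit $p:\mathbb R^d\to\mathbb R$ of functions
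$$p_i(w)=\ell_i\cdot\big(F(z+r_iw)-F(z)\big),\qquad \ell_i\in\mathbb R^N,\quad r_i\downarrow0.$$
It has *depth* $m$ if the sequences can be chosen with $r_i^{m+1}\|\ell_i\|\to0$. For an integer $m\ge1$, let $\mathcal T_m$ consist of the functions $\chi\in C_c^\infty(\mathbb R^d)$ with $\int q\chi=0$ for all polynomials $q$ of degree at most $m-2$. For $m=1$ there is no constraint.

**Definition 4 (Coupling forms).** The space $\mathcal S_z^n(F)$ is the span of the following symmetric $d\times d$ matrices:

- for $n=0$, the matrices $\nabla F^a(z)\nabla F^a(z)^\top$;
- for finite $n\ge1$, the matrices $\int p\,\nabla^2\chi$, where $p$ is a profile at $z$ and $\chi\in\mathcal T_n$;
- for $n=\omega$, the matrices $\int p\,\nabla^2\chi$, where for some $m\ge1$ the profile $p$ has depth $m$ and $\chi\in\mathcal T_m$.

These forms record which latent directions remain coupled after discarding everything that an interaction of order $n$ could explain. Sec. 4 expresses them through ordinary derivatives when $f$ is smooth enough.

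**Definition 5 (Cohesive generator).** Fix $n$. Let $\mathcal S_{z,k}$ consist of the matrices in $\mathcal S_z^n(f)$ that vanish outside block $(k,k)$. Slot $k$ is

- *nondegenerate* at $z$ if no nonzero $v\in\mathbb R^{M_k}$ satisfies $Bv=0$ for all $B\in\mathcal S_{z,k}$;
- *irreducible* at $z$ if there is no splitting $\mathbb R^{M_k}=E\oplus E'$ into nonzero subspaces with $v^\top Bv'=0$ for all $v\in E$, $v'\in E'$ and $B\in\mathcal S_{z,k}$.

The generator is *$n$-cohesive* on an open set $U$ if every slot is nondegenerate on a dense subset of $U$ and irreducible at some point of each connected component of $U$.

**Theorem 1 (Local slot identifiability).** *Let $n\in\{0,1,2,\dots\}\cup\{\omega\}$, and let $f$ be $n$-cohesive on an open set $U\subseteq\mathcal Z^S$. If $\hat f$ has order $n$ and $\mathcal L_{\rm rec}=0$, then $H$ is slot-wise on every box in $U$.*

### 3.1 Decoder Generalization via Analytic Interactions

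We now relabel the model's slots so that the permutation is the identity, and write $h(z)=(h_1(z_1),\dots,h_K(z_K))$.

**Theorem 2 (Decoder generalization).** *Let $V$ be a connected open product set, and let $W\subseteq V$ be open with $W_k=V_k$ for all $k$. Let $F$ have order $\omega$ on $V$, let $\hat F$ have order $\omega$ on $\mathbb R^d$, and let $h_k:V_k\to\mathbb R^{M_k}$ be local homeomorphisms. If $\hat F\circ h=F$ on $W$, then $\hat F\circ h=F$ on $V$.*

The key step shows that the decoder's interaction, suitably normalized and composed with $h$, is analytic in each true slot. This holds even in contexts in which that slot value was never observed.

For polynomial interactions, the argument also handles the closed supports used by Brady et al. (2025), whose interiors may be disconnected.

**Proposition 1 (Every polynomial degree).** *Let $n\ge1$ be finite, let $F,\hat F$ have order $n$ on $\mathbb R^d$, and let $h_k$ be $C^n$ diffeomorphisms of $\mathbb R^{M_k}$. Let $S\subseteq\mathbb R^d$ be the closure of its interior. Assume either that each $S_k$ is connected by rectifiable paths, or that each $S_k$ is connected and all the maps are $C^\infty$. If $\hat F\circ h=F$ on $S$, then $\hat F\circ h=F$ on $\prod_kS_k$.*

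This is the generalization statement that they conjectured, with a connectedness assumption made explicit. Some such assumption is needed already for $n=1$. If $e$ equals $0$ on $[0,1]$ and $1$ on $[2,3]$, then $e(z_1)-e(z_2)$ vanishes on $[0,1]^2\cup[2,3]^2$ but not on the product of its projections.

### 3.2 Encoder Generalization via Merging

Thm. 1 gives slot-wise codes only box by box. The consistency loss makes these codes fit together.

Call a nonempty connected open product set $V\subseteq\mathcal Z$ *solved* if $H$ is slot-wise on $V$, $\hat f\circ H=f$ on $V$, and $H(V)\subseteq\mathcal Z'$.

**Lemma 1 (Merging).** *Suppose that $f$ and $\hat f$ have order $\omega$ and that $\mathcal L_{\rm cons}=0$. If two solved sets $V,V'$ intersect, then $\prod_k(V_k\cup V'_k)$ is solved.*

The lemma can be applied again to its own output, including at points outside the training support. This is why linked supports suffice.

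### 3.3 Putting It All Together

**Theorem 3 (Compositional generalization with interacting slots).** *Let $n\in\{0,1,2,\dots\}\cup\{\omega\}$. Let the generator $f$ have order $n$ and be $n$-cohesive on a core of $\mathcal Z^S$. Then every autoencoder whose decoder has order $n$ and which satisfies*
$$\mathcal L_{\rm rec}+\lambda\mathcal L_{\rm cons}=0\qquad\text{for some }\lambda>0$$
*generalizes compositionally. If $\mathcal Z^S$ is slot-supported, then also $H(\mathcal Z)=\mathcal Z'$.*

The case $n=0$ contains Thm. 3 of Wiedemer et al. (2024) for supports with nonempty interior. Their $C^2$ compositional generators on convex product sets are additive, as shown in their App. A.7, and are $0$-cohesive by Prop. 2(a) below. They do not state the nonempty-interior assumption, but their theorem needs it too (Sec. 6.3).

## 4 Compositional Generalization in Practice

**The decoder and the loss.** A decoder of order $\omega$ can be built by adding slot-wise $C^1$ networks to one joint network made of analytic operations, such as $\tanh$, GELU and softmax attention. The joint network may have any size. To sample from $\mathcal Z'$, one takes each slot from an independently drawn training image. If $\mathcal Z$ is compact and $f$ has order $n$ on all of $\mathbb R^d$, both losses can vanish: take $\hat f=f$ and the encoder given by Lem. 5(a).

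**Cohesiveness at finite order.** Here the condition can be checked with derivatives.

**Proposition 2 (Derivative criteria).**

*(a) Let $n=0$ and let $f$ be compositional at $z$. Then every slot is nondegenerate at $z$. Let $I$ be the set of pixels with nonzero gradient in slot $k$. Slot $k$ is irreducible at $z$ if*
$$\operatorname{rank}Df^{J}(z)+\operatorname{rank}Df^{I\setminus J}(z)>\operatorname{rank}Df^{I}(z)\qquad\text{for all }\emptyset\ne J\subsetneq I.$$

*(b) Let $n\ge1$ be finite and let $f$ be $C^{n+1}$ of order $n$. Let $O\subseteq\mathbb R^N$ be the span of its partial derivatives of orders $1,\dots,n$ at $z$. Let $T_k$ be the restriction of $D^{n+1}f(z)$ to slot $k$, and let $R_k$ be the span of the values of $T_k$. Assume that*

- *$R_k\cap O=0$ if $n\ge2$, and $R_k\cap(O+\sum_{j\ne k}R_j)=0$ if $n=1$;*
- *$T_k\ne0$, and no splitting $\mathbb R^{M_k}=E\oplus E'$ into nonzero subspaces satisfies $T_k[E,E',\cdot,\dots,\cdot]=0$.*

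*Then slot $k$ is nondegenerate and irreducible at $z$.*

The rank condition in (a) is the irreducibility used by Wiedemer et al. For $n\ge2$, part (b) drops the linear independence of the spaces $R_k$, which Brady et al. (2025) and Matthes et al. (2025) require.

For example, take scalar slots and let $f(z)$ list all monomials of degrees $1,\dots,n$, followed by $\sum_kz_k^{n+1}$. All the spaces $R_k$ equal the last coordinate axis. Nevertheless (b) applies, because $O$ projects isomorphically onto the other coordinates.

**Cohesiveness with analytic interactions.** If $f$ is smooth, its profiles of depth $m$ are polynomials of degree at most $m$, so $\mathcal S_z^\omega(f)=0$. The case $n=\omega$ therefore concerns rough slot functions. Some lack of analyticity is unavoidable, since linearly mixing the latents of an analytic generator gives another analytic generator. An arbitrarily small amount of roughness is enough.

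**Proposition 3 (Rough slots permit every analytic interaction).** *Let $N>d$. There are bounded $C^1$ maps $\varphi_k:\mathbb R^{M_k}\to\mathbb R^N$ with bounded derivatives such that every generator*
$$f(z)=A(z)+\varepsilon\sum_k\varphi_k(z_k),\qquad A\text{ analytic},\quad\varepsilon\ne0,$$
*is $\omega$-cohesive on every open set $U\subseteq\mathcal Z$. Consequently, if $\mathcal Z$ is compact and convex, every generator is a $C^1$ limit on $\mathcal Z$ of generators to which Thm. 3 applies for every support with a core.*

## 5 Related Work

**Identifiability and generalization.** Brady et al. (2023) introduced compositionality and irreducibility. Wiedemer et al. (2024) added the consistency loss and the division of the argument into identification, decoder generalization and encoder generalization, which we keep. Lachapelle et al. (2023) proved identifiability and decoder generalization for additive maps.

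The polynomial classes, and the principle that interactions within slots are more complex than those between slots, are due to Brady et al. (2025). Our case $n=\omega$ measures this complexity by regularity. Brady et al. (2026) use the polynomial class for general $n$ and cite Thm. 4.4 of the 2025 paper, which is stated for $n\le2$. Prop. 1 supplies the higher degrees. Identifiability for all finite orders, under irreducibility at every point and a separability condition, is due to Matthes et al. (2025).

To pass from local to global identifiability, earlier results assume convex supports, connected slices or injective slot functions. We use the consistency loss for this step. Some earlier results allow closed supports whose pieces meet only at boundary points, and these need not contain a core. Prop. 1 covers decoder generalization on such supports.

**Mathematical tools.** Our Lem. 4 adapts Bernstein's (1912) argument for separately analytic functions, developed into the cross theorem by Siciak (1969). Describing splittings of multilinear forms by self-adjoint idempotents goes back at least to Harrison (1975). Blow-up limits and test functions with vanishing moments are standard in regularity theory and wavelet analysis.

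## 6 Ablating the Theoretical Assumptions

Throughout this section, $\mathcal Z$ is compact and convex with nonempty interior.

### 6.1 Smooth Interactions

**Proposition 4.** *Let $f$ be a generator that has order $\omega$ on $\mathbb R^d$. Suppose that $\mathcal Z^S$ has a core and is not dense in $\mathcal Z$. Then there is an autoencoder with both losses zero, whose decoder has the form (3) with $A\in C^\infty$, that does not generalize compositionally.*

### 6.2 Supports That Are Not Linked

Call a compact set $S$ *split* if it is covered by finitely many, and at least two, pairwise disjoint compact product sets that each meet $S$.

**Proposition 5.** *Let $S\subseteq\mathcal Z$ be compact and slot-supported.*

*(a) If $S$ is not split, every neighborhood of $S$ in $\mathcal Z$ contains a core.*

*(b) Suppose that $S$ is split and $\mathcal Z^S=S$. Let $f$ be any generator that is additive on $\mathbb R^d$ and whose last pixel is zero. Then some autoencoder with an additive decoder has both losses zero and does not generalize compositionally. Its decoder has order $0$ if $f$ does.*

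Small closed neighborhoods of a split set are again split. Hence the support condition is necessary and sufficient up to an arbitrarily small thickening. A slot-supported split subset of $[0,4]^2$ is the union of the four squares $[i-1,i]\times[j-1,j]$ with $(i,j)\in\{(1,2),(2,4),(3,1),(4,3)\}$.

### 6.3 Supports Without Interior

Let $\mathcal Z^S$ be the diagonal of $[0,1]^2$, which is convex and slot-supported. Take
$$f(z)=(z_1,z_2,z_2),\qquad \hat f(u)=(u_1,u_2,u_1),\qquad \hat g(x)=\Big(\frac{x^1+x^3}{2},\,x^2\Big).$$
Both $f$ and $\hat f$ are additive, compositional and irreducible, and both losses vanish. Yet $H(z)=(\frac{z_1+z_2}2,z_2)$ mixes the slots. Convexity without interior is thus insufficient even at order $0$.

## 7 Discussion

**Extensions of the theory.** Like the theorem it extends, Thm. 3 assumes exact minimization and the correct slot dimensions. It gives no error bound for small positive loss, and the density in Prop. 3 does not imply one. The class (3) also excludes hard occlusion and general products of a rough slot function with a function of another slot.

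**Conclusion.** Slots need not be rendered separately for an autoencoder to generalize compositionally. Interactions of any polynomial degree, and any analytic interaction, are determined on all combinations once the slots are identified. The consistency loss then transfers this guarantee to the encoder on every support with a core.

## A Proofs

### A.1 Local Slot Identifiability

**Lemma 2 (Coupling forms are block diagonal).** *If $F$ has order $n$, every matrix in $\mathcal S_z^n(F)$ is block diagonal. For $n=0$, the point $z$ is required to be a training latent.*

*Proof.* For $n=0$ this is the definition. Otherwise consider $\int p\,\nabla^2\chi$ with $\chi\in\mathcal T_m$, where $m=n$ if $n$ is finite.

By (3), $p_i$ is the sum of an additive function, a polynomial $q_i$ of degree at most $m$, and a remainder. For finite $n$ the remainder is zero. For $n=\omega$, Taylor's theorem for $A$ bounds it on $\operatorname{supp}\chi$ by $O(\|\ell_i\|r_i^{m+1})$, which tends to zero.

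Let $a,b$ be coordinates in different slots. A function of one slot is independent of at least one of them, so its integral against $\partial_a\partial_b\chi$ is zero. Also,
$$\int q_i\,\partial_a\partial_b\chi=\int(\partial_a\partial_bq_i)\chi=0.$$
Letting $i\to\infty$ gives $\int p\,\partial_a\partial_b\chi=0$. ∎

**Lemma 3 (Change of latent coordinates).** *Suppose that $f=\hat f\circ H$ near $z$ and that $L=DH(z)$ is invertible. Then every $B\in\mathcal S_z^n(f)$ equals $L^\top\hat BL$ for some $\hat B\in\mathcal S_{H(z)}^n(\hat f)$.*

*Proof.* For $n=0$, use the chain rule. Otherwise let $p$ be a profile of $f$ with sequences $\ell_i,r_i$. Using the local inverse of $H$, put
$$w_i(v)=\frac{H^{-1}(H(z)+r_iv)-z}{r_i}.$$
Then $w_i(v)\to L^{-1}v$ locally uniformly. Since $p$ is continuous,
$$\ell_i\cdot\big(\hat f(H(z)+r_iv)-\hat f(H(z))\big)=p_i(w_i(v))\longrightarrow p(L^{-1}v)$$
locally uniformly. So $\hat p=p\circ L^{-1}$ is a profile of $\hat f$ with the same sequences, and hence the same depth.

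If $\chi\in\mathcal T_m$, then $\hat\chi=|\det L|^{-1}\chi\circ L^{-1}\in\mathcal T_m$. Substitution gives
$$\int p\,\nabla^2\chi=L^\top\Big(\int\hat p\,\nabla^2\hat\chi\Big)L.\qquad∎$$

**Proof of Thm. 1.** We may assume that $U$ is connected. Differentiating $\hat f\circ H=f$ on $U$ shows that $L=DH(z)$ is invertible there. Define
$$Q_j(z)=L^{-1}P_jL.$$
These are nonzero idempotents that depend continuously on $z$ and sum to $I$. By Lems. 2 and 3, each $B\in\mathcal S_z^n(f)$ is $L^\top\hat BL$ with $\hat BP_j=P_j\hat B$. Therefore
$$BQ_j=Q_j^\top B.\tag{4}$$

*Step 1: each $Q_j$ is block diagonal.* If $B\in\mathcal S_{z,k}$, then $B=BP_k$, so (4) gives
$$BP_kQ_j(I-P_k)=Q_j^\top B(I-P_k)=0.$$
Thus $P_kQ_j(I-P_k)=0$ wherever slot $k$ is nondegenerate. By continuity this holds on all of $U$, for every $k$.

*Step 2: each block is zero or the identity.* By Step 1, $P_kQ_j$ is idempotent. Its rank equals its trace, so the rank is continuous and hence constant on $U$.

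Consider a point where slot $k$ is irreducible. Let $E$ and $E'$ be the ranges of $P_kQ_j$ and $P_k(I-Q_j)$, so that $\mathbb R^{M_k}=E\oplus E'$. For $v\in E$, $v'\in E'$ and $B\in\mathcal S_{z,k}$,
$$v^\top Bv'=v^\top Q_j^\top Bv'=v^\top BQ_jv'=0.$$
Hence $E=0$ or $E'=0$. Since the rank is constant, either $P_kQ_j=0$ throughout $U$ or $P_kQ_j=P_k$ throughout $U$.

*Step 3: the permutation.* Since $\sum_jQ_j=I$, each $k$ has exactly one index $j=\sigma(k)$ with $P_kQ_j=P_k$. No $Q_j$ vanishes, so $\sigma$ is onto and hence bijective. With $\pi=\sigma^{-1}$ we get $Q_j=P_{\pi(j)}$, that is, $P_jL=LP_{\pi(j)}$.

Thus $\partial H_j/\partial z_k$ vanishes for $k\ne\pi(j)$ and is invertible for $k=\pi(j)$. Boxes are convex, so $H$ is slot-wise on each box in $U$. ∎

### A.2 Decoder Generalization

We use the following case of the two-constants theorem (Ransford, 1995, §4.3). Let $\Omega\subset\mathbb C$ be an open rectangle containing $[0,1]$, and let $0<\delta<1$. There is $\tau>0$, depending only on $\Omega$ and $\delta$, such that for every holomorphic $c$ on $\Omega$ and every $0<\eta\le1$,
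$$\sup_\Omega|c|\le C\quad\text{and}\quad\sup_{[0,\delta]}|c|\le C\eta\qquad\Longrightarrow\qquad|c(1)|\le C\eta^\tau.\tag{5}$$
Here $\tau$ is the harmonic measure of the slit $[0,\delta]$ in $\Omega\setminus[0,\delta]$, seen from $1$.

**Lemma 4 (Transfer of analyticity).** *Let $X\subseteq\mathbb R^a$ and $Y,T\subseteq\mathbb R^b$ be nonempty open sets. Let $h:X\to\mathbb R^a$ and $\kappa:Y\to T$ be continuous. Let $\Phi$ be analytic on $\mathbb R^a\times\mathbb R^b$ and $\Psi$ analytic on $X\times T$, both real-valued. If*
$$\Phi(h(x),y)=\Psi(x,\kappa(y))\qquad\text{for all }x\in X,\ y\in Y,$$
*then $x\mapsto\Phi(h(x),y)$ is analytic on $X$ for every $y\in\mathbb R^b$.*

*Proof.* Fix $y\in\mathbb R^b$ and a closed cube in $X$. After an affine change of variables, the cube is $[-1,1]^a$. Choose $y_0\in Y$, put $y(t)=y_0+t(y-y_0)$, and choose $0<\delta<1$ with $y([0,\delta])\subseteq Y$. With cosine applied coordinate-wise, define
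$$c_\nu(t)=\frac1{(2\pi)^a}\int_{[0,2\pi]^a}\Phi\big(h(\cos\theta),y(t)\big)e^{-i\nu\cdot\theta}\,d\theta,\qquad\nu\in\mathbb Z^a.$$

The function $(u,t)\mapsto\Phi(u,y(t))$ extends holomorphically to a complex neighborhood of the compact set $h([-1,1]^a)\times[0,1]$. Hence there is one rectangle $\Omega\supset[0,1]$ on which all $c_\nu$ are holomorphic and bounded by a common constant $C$.

For $t\in[0,\delta]$, the first factor of the integrand equals $\Psi(\cos\theta,\kappa(y(t)))$. The function $\Psi$ extends holomorphically to a complex neighborhood of the compact set $[-1,1]^a\times\kappa(y([0,\delta]))$. So for some $\rho>0$, this factor is periodic, holomorphic and bounded on $\max_j|\operatorname{Im}\theta_j|<2\rho$, uniformly in $t\in[0,\delta]$. Shifting $\theta_j$ by $-i\rho\operatorname{sign}\nu_j$, and enlarging $C$, gives
$$|c_\nu(t)|\le Ce^{-\rho\|\nu\|_1}\qquad(0\le t\le\delta).$$

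By (5), $|c_\nu(1)|\le Ce^{-\tau\rho\|\nu\|_1}$. The continuous periodic function $\theta\mapsto\Phi(h(\cos\theta),y)$ thus has exponentially decaying Fourier coefficients and is analytic. Composing with $\arccos$ proves analyticity on $(-1,1)^a$. The cube was arbitrary. ∎

**Proof of Thm. 2.** It suffices to treat one pixel. Write $F=\sum_k\varphi_k+A$ and $\hat F=\sum_k\psi_k+\hat A$. Replace $\hat A(u)$ by
$$\hat A(u)-\sum_k\hat A(P_ku)+(K-1)\hat A(0),$$
absorbing the difference into the $\psi_k$. After this replacement,
$$\hat A(P_ku)=0\qquad\text{for all }u\text{ and }k.\tag{6}$$
Put $R=A-\hat A\circ h$ and $\gamma_k=\psi_k\circ h_k-\varphi_k$. Then $F-\hat F\circ h=R-\sum_k\gamma_k$ on $V$. In particular, $R=\sum_k\gamma_k$ on $W$.

*Step 1: $R$ is analytic in each slot separately.* Fix $k$, and write slot $k$ as the first argument. Given $x_0\in V_k$, choose a box $X\times T\subseteq W$ with $x_0\in X$. Shrink $T$ so that $h_{-k}$ maps it homeomorphically onto an open set $Y$, with inverse $\kappa$. Fix $y_0\in Y$ and define, for $x\in X$ and $y\in\mathbb R^{d-M_k}$,
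$$G(x,y)=\hat A(h_k(x),y)-\hat A(h_k(x),y_0)-\hat A(h_k(x_0),y)+\hat A(h_k(x_0),y_0).$$
Mixed differences of an additive function vanish, and $R$ is additive on $X\times T$. So for $y\in Y$,
$$G(x,y)=A(x,\kappa(y))-A(x,\kappa(y_0))-A(x_0,\kappa(y))+A(x_0,\kappa(y_0)).\tag{7}$$
These are the two representations required by Lem. 4. Hence $G(\cdot,y)$ is analytic on $X$ for every $y\in\mathbb R^{d-M_k}$. By (6),
$$\hat A(h_k(x),y)=G(x,y)-G(x,0)+\hat A(h_k(x_0),y).\tag{8}$$
As $x_0$ was arbitrary, $\hat A(h_k(\cdot),y)$ is analytic on $V_k$ for every $y$. The claim follows.

*Step 2: $R$ is additive on $V$.* Fix a box in $W$ and a point $z^*$ in it. Put
$$\rho_k(z_k)=R(z_k,z^*_{-k})-(1-1/K)R(z^*).$$
Since $R$ is additive on this box, $R-\sum_k\rho_k$ vanishes there. It is also separately analytic on $V$. Apply the identity theorem on the connected set $V_1$, then on $V_2$, and so on. This gives $R=\sum_k\rho_k$ on $V$.

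*Step 3: the additive error vanishes.* We now have $F-\hat F\circ h=\sum_ke_k(z_k)$ on $V$, where $e_k=\rho_k-\gamma_k$. The sum vanishes on $W$. Each point of $V_k$ lies in the projection of a box in $W$, so $e_k$ is locally constant and hence constant. The constants sum to zero. ∎

**Proof of Prop. 1.** Under the first alternative, a $C^1$ function whose gradient vanishes on $S_k$ is constant on $S_k$, by integration along paths. Under the second, the same holds for $C^\infty$ functions: the image of $S_k$ is an interval, and it has measure zero by Sard's theorem.

Follow the preceding proof with $W=\operatorname{int}S$, whose projections are dense in the $S_k$. By (7), $G(\cdot,y)$ is a polynomial of degree at most $n-1$ for $y\in Y$, since monomials involving only slot $k$ cancel. For fixed $x$, the derivative $D_x^nG(x,y)$ is polynomial in $y$ and vanishes on $Y$. It therefore vanishes for all $y$.

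By (8) and continuity, all $n$-th derivatives of $\hat A(h_k(\cdot),y)$ vanish on $S_k$. Subtract its Taylor polynomial of degree $n-1$ at a point of $S_k$. Apply the first paragraph successively to the derivatives of the difference of orders $n-1,\dots,0$. This shows that $\hat A(h_k(\cdot),y)$ agrees with one polynomial on all of $S_k$.

Thus $R$ is separately polynomial on $\prod_kS_k$, and Step 2 applies. In Step 3, the gradient of $e_k$ vanishes on $W_k$ and hence on $S_k$. So $e_k$ is again constant on $S_k$, and the constants sum to zero. ∎

### A.3 Encoder Generalization

**Proof of Lem. 1.** The permutations for $V$ and $V'$ agree, because both are determined by $DH$ at a common point. Relabel the model's slots so that they are the identity.

The intersection $V\cap V'=\prod_k(V_k\cap V'_k)$ is nonempty, and both slot-wise representations equal $H$ on it. The two maps for slot $k$ therefore agree on all of $V_k\cap V'_k$. They combine into a local diffeomorphism $h_k$ on the connected set $V_k\cup V'_k$.

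Let $V''=\prod_k(V_k\cup V'_k)$. Thm. 2 with $W=V\cup V'$ gives $\hat f\circ h=f$ on $V''$. Each $h_k$ takes values in $H_k(\mathcal Z^S)$, so $h(V'')\subseteq\mathcal Z'$. By (1),
$$H=\hat g\circ f=\hat g\circ\hat f\circ h=h\qquad\text{on }V''.$$
Hence $V''$ is solved. ∎

**Proof of Thm. 3.** Both losses vanish. Let $U$ be the core. By Thm. 1 and (1), every box in $U$ is solved.

On the union of all solved sets, call two points equivalent if some solved set contains both. By Lem. 1 this is an equivalence relation, and any finitely many equivalent points lie in a common solved set. Each class is a union of solved sets, so it is open. Each class is also a product set: if it contains $z^{(1)},\dots,z^{(K)}$, a common solved set contains $(z^{(1)}_1,\dots,z^{(K)}_K)$.

The classes are pairwise disjoint and cover $U$. Since $U$ is linked, one class $\mathcal C$ contains $U$. It then contains $\prod_kU_k$ and is dense in $\mathcal Z$.

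Fix $z^*\in\mathcal C$, let $\pi$ be the permutation determined by $DH(z^*)$, and put
$$h_j(x)=H_j(x,z^*_{-\pi(j)}),$$
with $x$ placed in slot $\pi(j)$. This map is $C^1$ near $\mathcal Z_{\pi(j)}$. Every $z\in\mathcal C$ shares a solved set with $z^*$, so on $\mathcal C$,
$$\hat f\circ H=f,\qquad (D\hat f\circ H)\,DH=Df,\qquad H_j(z)=h_j(z_{\pi(j)}),\qquad \frac{\partial H_j}{\partial z_k}=0\quad(k\ne\pi(j)).$$
All four identities extend to $\mathcal Z$ by continuity. The first two show that $H$ is injective on $\mathcal Z$ with invertible derivative. The last two then show the same for each $h_j$ on $\mathcal Z_{\pi(j)}$. This is Def. 2.

If $\mathcal Z^S$ is slot-supported, then $H_j(\mathcal Z^S)=h_j(\mathcal Z_{\pi(j)})$, so $H(\mathcal Z)=\mathcal Z'$. ∎

### A.4 Verifying Cohesiveness

**Proof of Prop. 2.** (a) For $a\in I$, the matrix $\nabla f^a(\nabla f^a)^\top$ belongs to $\mathcal S_{z,k}$. These gradients span $\mathbb R^{M_k}$ because $Df(z)$ is injective. This gives nondegeneracy.

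Suppose that $E\oplus E'$ violates irreducibility. Then each of these gradients annihilates $E$ or $E'$. Let $J$ index those that annihilate $E'$. Since the gradients span, $J$ and $I\setminus J$ are nonempty. Their ranks are at most $\dim E$ and $\dim E'$, which sum to $M_k=\operatorname{rank}Df^I(z)$. This contradicts the assumption.

(b) Every linear functional on $R_k$ is represented by a vector $\ell\in\mathbb R^N$ orthogonal to $O$. If $n=1$, it can also be chosen orthogonal to all $R_j$ with $j\ne k$. Taking $\ell_i=r_i^{-n-1}\ell$, Taylor's theorem gives the profile
$$p(w)=\frac{\ell\cdot D^{n+1}f(z)[w,\dots,w]}{(n+1)!}.$$
Choose $\chi_0\in C_c^\infty$ with integral $1$, and vectors $v_1,\dots,v_{n-1}$ in slot $k$. Then $\chi=(-1)^{n-1}\partial_{v_1}\cdots\partial_{v_{n-1}}\chi_0$ belongs to $\mathcal T_n$. Integration by parts gives
$$\int p\,\nabla^2\chi=\ell\cdot D^{n+1}f(z)[\cdot,\cdot,v_1,\dots,v_{n-1}].$$
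Derivatives of order $n+1$ that involve two slots vanish. This matrix therefore lies in $\mathcal S_{z,k}$, by the choice of $v_1$ if $n\ge2$ and by the choice of $\ell$ if $n=1$.

Since the functional and the $v_i$ are arbitrary, a splitting that violates irreducibility would split $T_k$. A common null vector $v\ne0$ would satisfy $T_k[v,\cdot,\dots,\cdot]=0$. This would split $T_k$ if $M_k\ge2$ and force $T_k=0$ if $M_k=1$. ∎

**Lemma 5 (Standard facts on embeddings).** *Let $F$ be a diffeomorphism on a compact set $C\subseteq\mathbb R^d$.*

*(a) There is a $C^1$ map $g:\mathbb R^N\to\mathbb R^d$ with $g\circ F=\mathrm{id}$ on $C$.*

*(b) If $C$ is convex, every sufficiently $C^1$-small perturbation of $F$ is a diffeomorphism on $C$.*

*Proof.* (a) For $u\in C$, the inverse function theorem gives a $C^1$ map $g_u$ near $F(u)$ with $g_u\circ F=\mathrm{id}$ near $u$. By compactness and injectivity, its domain can be shrunk so that this identity holds at every point of $C$ mapped into the domain. Combine finitely many such maps with a partition of unity on $F(C)$.

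(b) There is $c>0$ with $\|DF(u)v\|\ge c\|v\|$ and $\|F(u)-F(u')\|\ge c\|u-u'\|$ on $C$. Otherwise compactness would contradict the injectivity of $F$ or of $DF$. On a convex set, a perturbation whose derivative has norm at most $c/2$ preserves both bounds with constant $c/2$. ∎

**Proof of Prop. 3.** Fix a slot $k$. Let $\zeta$ be $\|x\|^{3/2}$ multiplied by a smooth compactly supported function on $\mathbb R^{M_k}$ that equals $1$ near $0$. Its gradient is $\frac12$-Hölder, so
$$|\zeta(x+w)-\zeta(x)-\nabla\zeta(x)\cdot w|\le C\|w\|^{3/2}.\tag{9}$$
Choose a sequence $(a_i,v_i)$ dense in $\mathbb R^{M_k}\times\mathbb S^{N-1}$, with distinct centers $a_i$, and set
$$\varphi_k(x)=\sum_{i\ge1}2^{-i}\zeta(x-a_i)\,v_i.$$
The series and its derivative converge uniformly. Since $\zeta$ is smooth away from $0$, (9) and dominated convergence give, locally uniformly in $w$ as $r\downarrow0$,
$$\frac{\varphi_k(x+rw)-\varphi_k(x)-rD\varphi_k(x)w}{r^{3/2}}\longrightarrow
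\begin{cases}2^{-i}\|w\|^{3/2}v_i&\text{if }x=a_i,\\0&\text{if }x\text{ is not a center.}\end{cases}\tag{10}$$

Let $z^0\in\operatorname{int}\mathcal Z$. As $N>d$, some unit vector $v$ lies outside the range of $Df(z^0)$. Choose $z$ close to $z^0$ such that $z_k=a_i$, the vector $v_i$ is close to $v$, and no other slot $z_j$ is a center of $\varphi_j$. By continuity and injectivity of $Df$, the vector $v_i$ lies outside the range of $Df(z)$. Such points $z$ exist arbitrarily close to $z^0$.

Choose $\ell$ orthogonal to the range of $Df(z)$ with $\varepsilon2^{-i}\ell\cdot v_i=1$. The Taylor remainder of $A$ is $O(r^2)$. By (10), the vectors $r^{-3/2}\ell$ therefore produce the profile
$$p(w)=\|w_k\|^{3/2}.$$
It has depth $1$, so $\int p\,\nabla^2\chi\in\mathcal S_{z,k}$ for every $\chi\in C_c^\infty$.

Let $\chi$ concentrate at a point whose $k$-th slot is a unit vector $e$. The Hessian of $p$ there has block $\frac32(I-\frac12ee^\top)$. Since $\mathcal S_{z,k}$ is closed, it contains this block. Summing over an orthonormal basis shows that it contains $I$. It then contains every $ee^\top$, and hence every symmetric matrix on slot $k$.

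Slot $k$ is thus nondegenerate at $z$. It is also irreducible: for nonzero $u,u'$, the matrix $B=uu'^\top+u'u^\top$ has $u^\top Bu'>0$. Both properties hold on a dense set, which proves cohesiveness.

For the final claim, approximate the given generator in $C^1$ on $\mathcal Z$ by a polynomial $A$, take $\varepsilon$ small, and apply Lem. 5(b). ∎

### A.5 Necessity of the Assumptions

**Proof of Prop. 4.** Some ball in $\mathcal Z$ misses $\mathcal Z^S$. Let $\beta$ be a nonzero smooth $\mathbb R^N$-valued map supported in that ball. By Lem. 5, for small $\varepsilon>0$ the decoder $\hat f=f+\varepsilon\beta$ has a $C^1$ left inverse $\hat g$ on $\mathcal Z$. Then $H=\mathrm{id}$ on $\mathcal Z^S$ and $\mathcal Z'\subseteq\mathcal Z$, so both losses vanish.

Suppose that Def. 2 holds. Since $H=\mathrm{id}$ on a core, $\pi$ and all $h_j$ are identities. Then $f=\hat f\circ H=\hat f$ on $\mathcal Z$, a contradiction. ∎

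**Proof of Prop. 5.** (a) Cover $S$ by finitely many boxes $D$, centered in $S$, such that $D\cap\mathcal Z$ lies in the given neighborhood. Let $U$ be the union of the sets $D\cap\operatorname{int}\mathcal Z$. Its projections are dense because $S$ is slot-supported.

Fix a cover of $U$ by pairwise disjoint open product sets. Each $D\cap\operatorname{int}\mathcal Z$ is nonempty and convex, so it lies in one member of this cover.

Starting from the boxes, repeatedly replace two sets $D,D'$ that intersect in $\mathcal Z$ by $\prod_k(D_k\cup D'_k)$. Two such open sets also intersect in $\operatorname{int}\mathcal Z$, so their parts in $\operatorname{int}\mathcal Z$ lie in the same member of the cover. That member is a product set, so it also contains the part of the merged set in $\operatorname{int}\mathcal Z$.

The process ends with open product sets $D$ that are pairwise disjoint in $\mathcal Z$. The sets $S\cap D$ partition $S$ into nonempty relatively open pieces, which are therefore compact. The products of their projections are compact and pairwise disjoint. Since $S$ is not split, only one set $D$ remains. Hence one member of the cover contains $U$, and $U$ is a core.

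(b) Let $C^1,\dots,C^m$ be the product sets that split $S$. Replace each by the product of the projections of $S\cap C^i$. Choose $s^i\in\mathbb R^d$ so that, for each $k$, the $m$ translates $C^i_k+s^i_k$ are pairwise disjoint. With $b=2^{m+2}$, set
$$c_{k,i}=2^ib^k\quad(k<K),\qquad c_{K,i}=-\sum_{k<K}c_{k,i}.$$
For a tuple $(i_1,\dots,i_K)\in\{1,\dots,m\}^K$,
$$\sum_kc_{k,i_k}=\sum_{k<K}b^k(2^{i_k}-2^{i_K}).$$
By the choice of $b$, this number determines every difference $2^{i_k}-2^{i_K}$. A nonzero difference determines both exponents. So the number is zero exactly for constant tuples, and otherwise it determines the tuple.

Write $f(z)=\sum_k(\varphi_k(z_k),0)$. Using cutoffs, choose $C^1$ maps $\psi_k$ with
$$\psi_k(x+s^i_k)=(\varphi_k(x),c_{k,i})\qquad\text{for }x\text{ near }C^i_k.$$
Put $\hat f(u)=\sum_k\psi_k(u_k)$ and $C=\prod_k\bigcup_i(C^i_k+s^i_k)$.

A point $u\in C$ has the form $u_k=z_k+s_k^{i_k}$ with $z_k\in C_k^{i_k}$, and $D\hat f(u)=Df(z)$. The first $N-1$ pixels of $\hat f(u)$ determine $z$. The last pixel either determines the tuple or shows that it is constant. In the latter case $z\in C^{i_1}$, which determines $i_1$ by disjointness. So $\hat f$ is a diffeomorphism on $C$, and Lem. 5(a) gives a left inverse $\hat g$ on $C$.

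For $z\in S\cap C^i$ we have $f(z)=\hat f(z+s^i)$, so $H(z)=z+s^i$. Hence $\mathcal Z'=C$ and both losses vanish. The identity $D\hat f(H(z))=Df(z)$ shows that $\hat f$ has order $0$ if $f$ does.

If the autoencoder generalized compositionally, slot-supportedness would give $\mathcal Z'=H(\mathcal Z)$, which is connected. But $C$ is disconnected. ∎
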